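# The Value of Foresight in Row-Constrained Synthesis of Two Random Strands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent uniformly random $q$-ary strands of length $L$ are synthesized from the periodic synthesis sequence, and at most one of them may advance in each cycle. Without look-ahead, the best expected completion time is known to be asymptotic to $(q+3)L/2$, against $(q+1)L/2$ for a lone strand. We ask how much of this overhead can be removed by knowing the strands in advance. For large alphabets the answer is one half: as $L\to\infty$, an optimal offline schedule takes $(q+2)/2+O(\log^2 q/q)$ cycles per position in expectation. The proof compares scheduling with an exactly solvable last-passage percolation model. We also find the scale of look-ahead that this gain requires. As $q\to\infty$, looking $\ell$ symbols ahead gains nothing if $\ell/q\to0$ and attains the offline overhead if $\ell/q\to\infty$. Finally, the offline overhead exceeds $0.373$ cycles per position for every $q\ge2$. For the DNA alphabet, the asymptotic lower bound on the expected completion time rises from $2.5L$ to $2.9L$.

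## I. Introduction

Array-based DNA synthesizers grow many strands in parallel by offering the symbols of the alphabet in a periodic order. A random strand of length $L$ over $q$ symbols then takes $(q+1)L/2$ cycles on average [2]. To capture interference between nearby sites, Moav, Gabrys, and Yaakobi [1] study arrays in which only one strand per row may advance in a cycle. If two strands need the same symbol, one of them must wait a full period. They prove that, for two strands, favoring the strand that is behind takes $(q+3)L/2+O_q(1)$ cycles in expectation. They also prove that no policy without look-ahead improves the leading term. The *overhead* of the constraint is thus one cycle per position.

Part of this overhead is forced by the strands, and part is the price of resolving ties blindly. Since the strands are known before synthesis starts, it is natural to ask how the overhead splits, and how far ahead one must look to remove the second part. For $q\ge4$, the results of [1] only place the offline overhead between $0$ and $1$.

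Our main result is that the offline overhead is $1/2+O(\log^2q/q)$. The constant has a short informal explanation. A sequence of tie decisions is an up-right lattice path, whose coordinates count the ties lost by each strand. For large $q$, the stretches of synthesis between ties resemble independent exponential weights on the lattice. A blind policy collects the mean weight at each tie, while the best balanced path collects twice as much, by a theorem of Rost [3]. It therefore needs half as many ties. The difficulty is that all the weights come from the same two strands and are dependent at every distance.

We then show that the gain appears at a look-ahead of order $q$. One symbol of look-ahead helps for binary strands [1], but the benefit of any fixed look-ahead vanishes as the alphabet grows. We also give an explicit lower bound for each alphabet, which improves on [1] for every $q\ge3$.

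Section II states the problems and reviews earlier work. Section III represents schedules as paths, and Section IV proves the main result. Section V gives the explicit lower bound, and Section VI treats bounded look-ahead. Longer proofs are collected in the Appendix. Table I lists the results, with $\kappa_q$ denoting the offline overhead and $\kappa_q(\ell)$ the overhead under look-ahead $\ell$.

**Table I.** Overhead per position for two random strands, as $L\to\infty$.

| Setting | Result | Proof |
|---|---|---|
| No look-ahead | $\kappa_q(0)=1$ | [1] |
| Offline, earlier lower bounds | $\kappa_2\ge0.53$, $\kappa_3\ge0.03$, $\kappa_q\ge0$ | [1] |
| Offline, large $q$ | $\kappa_q=\frac12+O(\log^2q/q)$ | Theorem 1 |
| Offline, every $q$ | $\kappa_q>0.373$, $\kappa_3>0.42$, $\kappa_4>0.40$ | Theorem 2 |
| Look-ahead $\ell$, lower bound | $\kappa_q(\ell)\ge q/(q+8\ell+8)$ | Theorem 3 |
| Look-ahead $\ell$, upper bound | $\kappa_q(\ell)\le\frac12+O\big((q/\ell)^{2/3}+\log^2q/q\big)$ | Theorem 3 |

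## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$, where $q\ge2$. Intervals of slots consist of integers. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, while $O_q(\cdot)$ allows dependence on $q$.

Slot $\tau=1,2,\dots$ emits the symbol $(\tau-1)\bmod q$. The *waiting symbol* of a strand is its first symbol that has not been appended. A strand can advance when its waiting symbol is emitted, and a *schedule* advances at most one of the strands $\mathbf x,\mathbf y$ in each slot. A slot in which both can advance is a *tie*. A schedule is *greedy* if it idles only when neither can advance. The least completion time of a schedule is denoted by $T_*(\mathbf x,\mathbf y)$.

**Definition 1.** The *solo slots* $s_1<s_2<\cdots$ of $\mathbf x$ are the slots in which it advances when synthesized greedily on its own. We write $X$ and $Y$ for the sets of solo slots of $\mathbf x$ and $\mathbf y$, and $T(\mathbf x)$ for the last solo slot of a finite strand.

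Random strands are always independent, with i.i.d. uniform symbols, and we view them as prefixes of infinite strands. With $s_0=0$, the gaps $s_i-s_{i-1}$ are then i.i.d. and uniform on $\{1,\dots,q\}$.

Losing a tie postpones the rest of a strand by exactly $q$ slots. Hence a greedy schedule in which $\mathbf x$ loses $a$ ties and $\mathbf y$ loses $b$ ties has completion time
$$\max\{T(\mathbf x)+qa,\;T(\mathbf y)+qb\}.\tag{1}$$

**Example 1.** Let $q=3$, $\mathbf x=(0,0,1)$, and $\mathbf y=(0,2,1)$, so that $X=\{1,4,5\}$ and $Y=\{1,3,5\}$. Slot $1$ is a tie. If $\mathbf y$ wins it, no other tie occurs and synthesis ends in slot $8$. If $\mathbf x$ wins it and $\mathbf y$ wins the next tie, a third tie follows and synthesis ends in slot $11$.

Some optimal schedule is greedy [1, Lemma 1]. We need the following explicit form of this fact.

**Lemma 1.** *Given any schedule, resolve each tie in favor of the symbol that it appends first. The resulting greedy schedule appends every symbol no later than the given one.*

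*Proof.* We use induction along the order of the given schedule. Suppose that it appends some symbol in slot $\tau$. The greedy schedule appends all earlier symbols of the order before $\tau$. If it has not yet appended this symbol, then the symbol is waiting in slot $\tau$, is emitted there, and wins any tie. ∎

### B. Problem Statement

For random $\mathbf x,\mathbf y\in\Sigma_q^L$, define the *offline overhead*
$$\kappa_q:=\lim_{L\to\infty}\frac{\mathbb E[T_*(\mathbf x,\mathbf y)]}{L}-\frac{q+1}2 .$$
Two schedules can be concatenated at a cost of at most $q$ idle slots, so the limit exists by Fekete's lemma.

**Problem 1.** How does $\kappa_q$ compare with the overhead $1$ of the best policy without look-ahead?

Let $\mathcal P_\ell$ be the class of greedy policies that resolve each tie using only the past, the two waiting symbols, and the $\ell$ symbols that follow each of them. Writing $T_\Pi$ for the completion time under $\Pi$, define
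$$\kappa_q(\ell):=\limsup_{L\to\infty}\ \min_{\Pi\in\mathcal P_\ell}\frac{\mathbb E[T_\Pi(\mathbf x,\mathbf y)]}{L}-\frac{q+1}2 .$$
Randomization does not lower this minimum, so we take policies to be deterministic.

**Problem 2.** How large must $\ell$ be for $\kappa_q(\ell)$ to fall appreciably below $1$, and how large an $\ell$ suffices to approach $\kappa_q$?

### C. Previous Work

Coding for the periodic synthesis sequence without a row constraint was studied in [2]. The work closest to ours is [1]. In our notation, it proves that $\kappa_q(0)=1$, $\kappa_2(1)\le5/6$, $\kappa_2\ge0.53$, and $\kappa_3\ge0.03$. It also bounds the binary completion time through longest common subsequences (LCS).

Theorem 1 is analogous to the theorem of Kiwi, Loebl, and Matoušek [4] that the Chvátal–Sankoff constant is asymptotic to $2/\sqrt q$. They reduce LCS to increasing subsequences of random permutations. Both our limiting model and our method of comparison are different. Replacing correlated matches by independent ones is a familiar approximation for LCS [5], and here we bound the error that such a replacement causes.

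Winkler's problem of compatible sequences, treated by Gács [6], also concerns avoiding collisions between two random sequences that are known in advance. There the question is whether collisions can be avoided forever. In our model a schedule always exists, and the question is its cost.

We use known results on exponential last-passage percolation [3], [7], [8], stated in Section IV-C. We also use Lindeberg's replacement method (see [9]), and the idea of tracking the furthest reachable point on each diagonal, which comes from edit-distance algorithms [10], [11].

## III. Schedules as Lattice Paths

For an interval $I=(c,c+n]$, let $V_I:=\{(s,t)\in I^2: s\equiv t \pmod q\}$. From now on, a *row*, a *column*, and a *diagonal* are sets of vertices with fixed $s$, fixed $t$, and fixed $s-t$, respectively.

**Definition 2.** A *path* starts at $(c+1,c+1)$ and stops when it first leaves $I^2$. Its moves are the *step* $(1,1)$ and the two *jumps* $(0,q)$ and $(q,0)$. Let $a$ and $b$ count the jumps of these two kinds. Given a set $B\subseteq V_I$ of *blocked* vertices, the cost of the path is
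$$\max\{a,b\}+\#\{\text{steps taken from vertices of }B\}.$$
Let $D(B)$ be the least cost, and put $D_I(X,Y):=D((X\times Y)\cap V_I)$.

Costs are integers, and a path takes at most one step from each row and each column. Hence blocking additional vertices in a single row or column raises $D$ by $0$ or $1$. Call a path *greedy* if it jumps from every blocked vertex that it visits and steps from every other vertex.

**Claim 1.** *For every $B$, some optimal path is greedy.*

The idea is that moving forward on a diagonal never hurts, and that two jumps can replace a blocked step. The proof is in the Appendix.

**Lemma 2.** *Let $\mathbf x,\mathbf y$ be finite strands, not necessarily of equal length, whose solo slots lie in $I=(0,n]$. Then*
$$\min\{T(\mathbf x),T(\mathbf y)\}\le T_*(\mathbf x,\mathbf y)-qD_I(X,Y)\le\max\{T(\mathbf x),T(\mathbf y)\}.$$

*Proof.* Let $(s,t)$ represent the situation in which the current slot is $s+qa=t+qb$, and the strands have appended exactly their symbols with solo slots below $s$ and below $t$, respectively. Then $\mathbf x$ can advance if and only if $s\in X$, and $\mathbf y$ can advance if and only if $t\in Y$.

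If there is no tie, a greedy schedule moves to $(s+1,t+1)$. If there is a tie, the winner runs alone for $q$ slots, which leads to $(s,t+q)$ or $(s+q,t)$. Outside $I^2$ one strand is complete and there are no more ties. Thus greedy schedules correspond to greedy paths with the same $a$ and $b$. The lemma follows from (1), Lemma 1, and Claim 1. ∎

## IV. Offline Synthesis Time for Large Alphabets

**Theorem 1.** *For two independent uniformly random strands in $\Sigma_q^L$,*
$$\lim_{L\to\infty}\frac{\mathbb E[T_*(\mathbf x,\mathbf y)]}{L}=\frac{q+2}{2}+O\!\left(\frac{\log^2q}{q}\right).$$
*In particular, $\kappa_q\to1/2$ as $q\to\infty$.*

The proof follows several auxiliary claims. We first replace the solo slots by Bernoulli sets, then make the blocked vertices independent, and finally evaluate the independent model. On an interval of length $n$, the cost is about $n/q^2$, and each replacement changes its expectation by $O(n\log^2q/q^3)$.

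### A. From Strands to Bernoulli Sets

In this section, $X$ and $Y$ are the solo slots of infinite random strands. Put
$$p:=\frac2{q+1},\qquad u(m):=\Pr(m\in X).$$
Let $X'$ and $Y'$ be *Bernoulli sets*, which contain each positive integer independently with probability $p$. The four sets are independent.

**Claim 2.** *For all $m\ge1$, we have $u(m)\le e/q$. If $m>jq$ for an integer $j\ge0$, then $|u(m)-p|\le 2^{-j}e/q$.*

Call a random set $S$ *sparse* if $\Pr(A\subseteq S)\le(e/q)^{|A|}$ for every finite $A$. Bernoulli sets are sparse. So are $X$ and $Y$, by Claim 2 and the independence of the gaps. If $S$ is sparse, $J$ is an interval of length $w$, and $M\ge15w/q$ is an integer, then
$$\Pr(|S\cap J|\ge M)\le\binom wM\Big(\frac eq\Big)^M\le\Big(\frac{e^2w}{qM}\Big)^M\le2^{-M}.\tag{2}$$

Let $K:=\lceil2\log_2q\rceil$ and $c_q:=(K+1)q$.

**Claim 3.** *Let $I=(c,c+n]$, where $c$ and $n$ are multiples of $q$. If $c\ge c_q$, then*
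$$\big|\mathbb E[D_I(X,Y)]-\mathbb E[D_I(X',Y')]\big|\le Cn\frac{\log^2q}{q^3}.$$
*If $c=0$, the same holds with $2c_q$ added to the right side.*

The idea is to replace $X$ by $X'$ one period at a time. Within a window of about $K$ periods, the cost is an additive function of the points of $X$, unless $X$ contains one of $O(K^2)$ special pairs. The two sets have almost the same density, so their additive parts almost agree in expectation. Claims 2 and 3 are proved in the Appendix.

### B. From Bernoulli Sets to Independent Vertices

The blocked set $X'\times Y'$ is still correlated along entire rows and columns. Let $D_n^{\mathrm{ind}}$ be the value of $D$ on an interval of length $n$ when each vertex is blocked independently with probability $p^2$.

**Claim 4.** *For every interval $I$ of $n$ slots,*
$$0\le\mathbb E[D_I(X',Y')]-\mathbb E[D_n^{\mathrm{ind}}]\le136\,p^3n.$$

The idea is that correlation within a row matters only if optimal paths step from that row in two different columns, both in $Y'$. By Menger's theorem, a single pair of optimal paths witnesses all the places where there is a choice. Adding a random row or column rarely changes this pair. It follows that the two columns lie in $Y'$ with average probability $O(p^2)$, as two fixed columns would. The full proof is in the Appendix.

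### C. The Independent Model

Place i.i.d. exponential weights of mean $1$ on $\{1,\dots,m\}^2$. Let $H_m$ be the largest total weight of an up-right path from $(1,1)$ to $(m,m)$. We use two known facts. First, $H_m/m\to4$ in probability [3], [7, Theorem 1.6]. Second,
$$\Pr\big(H_m\le4m(1-\varepsilon)\big)\le Ce^{-\varepsilon^3m^2/C}\qquad(m\ge1,\ 0<\varepsilon\le1).\tag{3}$$
Indeed, $H_m$ is distributed as the largest eigenvalue of the square Laguerre unitary ensemble of order $m$ [7, Proposition 1.4], for which (3) is a case of [8, Theorem 2].

**Claim 5.** *Let $\theta:=-\ln(1-p^2)$. Then*
$$\liminf_{n\to\infty}\frac{\mathbb E[D^{\mathrm{ind}}_n]}n\ge\frac1{4/\theta+q},$$
*and for every $n$,*
$$\mathbb E[D^{\mathrm{ind}}_n]\le\frac{\theta n}4+C\big(1+(\theta n)^{1/3}\big).$$

*Proof.* Block the vertices of the whole positive quadrant independently, and let greedy paths from $(1,1)$ continue forever. The *height* of $(s,t)$ is $(s+t)/2$. Let $G(a,b)$ be the greatest height that a greedy path reaches with exactly $a$ and $b$ jumps of the two kinds. It is attained at a blocked vertex of the diagonal $t-s=q(a-b)$.

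A jump raises the height by $q/2$, and entering a diagonal at a greater height never leads to an earlier blocked vertex. Therefore $G(0,0)=1+\omega(0,0)$ and
$$G(a,b)=\max\{G(a-1,b),\,G(a,b-1)\}+\frac q2+\omega(a,b),$$
where terms with a negative index are omitted. Here $\omega(a,b)$ counts the consecutive unblocked vertices that start at the highest entry point.

Reveal these runs in order of increasing $a+b$. The vertices already inspected on the relevant diagonal, if any, have height at most $G(a-1,b-1)$, and the new run starts at least $q$ higher. Hence the $\omega(a,b)$ are i.i.d., with $\Pr(\omega\ge k)=e^{-\theta k}$.

We may thus write $\omega=\lfloor \xi/\theta\rfloor$, with i.i.d. exponential variables $\xi$ of mean $1$. An up-right path to $(m-1,m-1)$ contains $2m-1$ weights, and $1+q(m-1)\ge2m-1$. Consequently,
$$H_m/\theta\le G(m-1,m-1)\le H_m/\theta+qm.$$

A greedy path that leaves $(0,n]^2$ with $a,b\le m-1$ can be continued until $a=b=m-1$, when it lies on the main diagonal above height $n$. Conversely, a path that reaches such a point has left the square with $a,b\le m-1$. By Claim 1, $D_n^{\mathrm{ind}}\ge m$ if and only if $G(m-1,m-1)\le n$.

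If $m=\lfloor\rho n\rfloor$ with $0<\rho<1/(4/\theta+q)$, this event has probability tending to $1$. This gives the first bound. For the second, let $m_0=\theta n/4$. By (3),
$$\mathbb E[D_n^{\mathrm{ind}}]\le\sum_{m\ge1}\Pr(H_m\le4m_0)\le m_0+C\sum_{m>m_0}e^{-(m-m_0)^3/(Cm)}.$$
The terms with $m\le2m_0$ contribute $O(1+m_0^{1/3})$, and the others contribute $O(1)$. ∎

We can now prove the main result.

*Proof of Theorem 1.* Let $n$ be a multiple of $q$ nearest to $(q+1)L/2$. Cut both infinite strands after their last solo slots in $(0,n]$. By Lemma 2, the resulting pair has optimal completion time $n+qD_{(0,n]}(X,Y)+O(q)$.

The lengths of the cut strands differ from $L$ by at most $|T(\mathbf x)-n|$ and $|T(\mathbf y)-n|$, which have expectation $O_q(\sqrt L)$. Appending a symbol changes $T_*$ by at most $q$. Therefore
$$\kappa_q=\frac{q(q+1)}2\lim_{L\to\infty}\frac{\mathbb E[D_{(0,n]}(X,Y)]}{n}.$$
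Both $\theta/4$ and $1/(4/\theta+q)$ equal $q^{-2}+O(q^{-3})$. By Claims 3–5, the limit is $q^{-2}+O(\log^2q/q^3)$. Hence $\kappa_q=1/2+O(\log^2q/q)$. ∎

## V. A Lower Bound for Every Alphabet

The error term in Theorem 1 is too large to be informative for $q=4$. A first-moment argument gives an explicit bound. Let
$$\varphi_q(\alpha):=\alpha\ln(q\alpha)+(1-\alpha)\ln\frac{1-\alpha}{1-1/q}-\alpha\ln2 .$$
This function decreases strictly on $0<\alpha\le1/q$ and has a unique zero $\alpha_q$ there.

**Theorem 2.** *For every $q\ge2$, we have $\kappa_q\ge q\alpha_q>0.373$. Moreover, $\kappa_3>0.42$ and $\kappa_4>0.40$.*

Ties stop once a strand is complete, so we first pass to infinite strands. Given a greedy schedule for the length-$L$ prefixes, define its *extension* as follows. The strand that first completes $L$ symbols keeps running, but it loses every later tie. This does not move any of the original $2L$ advances.

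**Lemma 3.** *Let a greedy schedule have completion time $T$, and let $N$ be the number of ties of its extension in slots $1,\dots,T$. Then*
$$2T\ge T(\mathbf x)+T(\mathbf y)+q(N-1).$$

*Proof.* Say that $\mathbf x$ finishes first, in slot $T(\mathbf x)+qa$, and that $T=T(\mathbf y)+qb$. The other $N-a-b$ ties occur afterwards and are all lost by $\mathbf x$, so they are at least $q$ slots apart. Thus $T\ge T(\mathbf x)+qa+q(N-a-b-1)$. Adding the two relations for $T$ proves the lemma. ∎

*Proof of Theorem 2.* Fix $0<\alpha<\alpha_q$ and let $k=\lfloor2\alpha L\rfloor$. Prescribe the winners of the first $k$ ties of two infinite strands, and let $\mathbf x$ win all later ties. An advance takes place at a tie exactly when the two waiting symbols are equal. Every advance exposes a fresh uniform symbol. Hence the number of ties among the first $2L$ advances has distribution $\mathrm{Bin}(2L,1/q)$.

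Apply the Chernoff bound and a union bound over the $2^k$ prescriptions. The probability that some greedy schedule has at most $k$ ties among its first $2L$ advances is at most $e^{-2L\varphi_q(\alpha)}=o(1)$. Lemma 3, applied to an optimal greedy schedule, gives
$$\mathbb E[T_*(\mathbf x,\mathbf y)]\ge\frac{q+1}2L+q\alpha L-o(L).$$
Thus $\kappa_q\ge q\alpha_q$.

Since $v\ln(v/w)\ge v-w$ for $v,w>0$, we have $q\varphi_q(z/q)\ge1-z+z\ln(z/2)$. The right side is positive at $z=0.373$. Finally, direct evaluation gives $\varphi_3(0.14)>0.0004$ and $\varphi_4(0.1)>0.003$. ∎

For large $L$, the expected completion time therefore exceeds $2.42L$ when $q=3$ and $2.9L$ when $q=4$. For $q=2$, the bound of [1] remains the stronger one.

## VI. Policies with Bounded Look-Ahead

**Theorem 3.** *For all $q\ge2$ and $\ell\ge1$,*
$$\frac{q}{q+8\ell+8}\le\kappa_q(\ell)\le\frac12+C\left(\Big(\frac q\ell\Big)^{2/3}+\frac{\log^2q}q\right).$$
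*Thus, as $q\to\infty$, we have $\kappa_q(\ell)\to1$ if $\ell/q\to0$, and $\kappa_q(\ell)\to1/2$ if $\ell/q\to\infty$.*

The two limits follow from the displayed bounds, Theorem 1, and $\kappa_q\le\kappa_q(\ell)\le\kappa_q(0)=1$. We prove the bounds separately.

### A. Lower Bound

The idea is that ties are about $q$ advances apart, so a short look-ahead expires long before the next one.

*Proof of the lower bound.* Fix $\Pi\in\mathcal P_\ell$ and consider its extension. Let $Z_0$ count the advances before the first tie, so that $\mathbb E[Z_0]=q-1$. For $k\ge1$, let $Z_k$ count the advances from the $k$-th tie up to, but excluding, the next tie. Let $\mathcal F_k$ record both strands up to $\ell$ positions beyond the waiting symbols at the $k$-th tie. It determines the decision at that tie, and the unrecorded symbols remain i.i.d. and uniform.

Suppose that the $k$-th tie occurs in slot $\tau$, and put $\tau'=\tau+(\ell+1)q$. Let both strands run freely from this tie, the loser after its delay. This run agrees with the schedule until the next tie. By slot $\tau'$, each strand has appended its $\ell+1$ known symbols. By Claim 2, it has appended at most $e(\ell+1)$ further symbols in conditional expectation.

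If no new tie has occurred by slot $\tau'$, each later advance exposes a fresh symbol, which produces a tie with probability $1/q$. Hence
$$\mathbb E[Z_k\mid\mathcal F_k]\le2(1+e)(\ell+1)+q\le q+8\ell+8 .$$

With $N$ as in Lemma 3, we have $Z_0+\dots+Z_N\ge2L$. The event $\{N\ge k\}$ says that the two prefixes are not both complete when the $k$-th tie is reached, so it belongs to $\mathcal F_k$. Taking expectations gives $2L\le(1+\mathbb E[N])(q+8\ell+8)$. Lemma 3 now yields
$$\mathbb E[T_\Pi(\mathbf x,\mathbf y)]\ge\frac{q+1}2L+\frac{qL}{q+8\ell+8}-q.\qquad∎$$

### B. The Block Policy

For the upper bound, we cut the strands at common solo slots and schedule each piece optimally. Since $\kappa_q(\ell)\le1$, we may assume that $\ell\ge15q$. Put $n=q\lfloor\ell/15\rfloor$ and $I_j=(jn,(j+1)n]$ for $j\ge0$.

**Definition 3.** *Block $j$* consists of the symbols whose solo slots lie in $I_j$. The first $\ell$ symbols of each strand in a block are *early*, and any others are *late*. Order the symbols block by block. Within a block, list first the early symbols, in the order of a fixed optimal schedule for the two early words. Then list the late symbols of $\mathbf x$, and then those of $\mathbf y$. The *block policy* resolves each tie in favor of the symbol listed first.

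The block and the status of a waiting symbol are determined by that symbol and the past. The future is needed only when both waiting symbols are early in the same block, and then both early words are visible. So the block policy belongs to $\mathcal P_\ell$.

*Proof of the upper bound.* By Lemma 1, it suffices to bound the length of any schedule that follows the listed order. The solo slots of the two early words of block $j$ are their original solo slots minus $jn$. By Lemma 2 and the monotonicity of $D$, these words can be synthesized in $n+qD_{I_j}(X,Y)$ slots.

The late symbols need at most $2n$ more slots. By (2), they exist with probability at most $2\cdot2^{-\ell}$. All these durations are multiples of $q$, so the pieces can be concatenated.

The number of blocks is $\lceil\max\{T(\mathbf x),T(\mathbf y)\}/n\rceil$. Its excess over $(q+1)L/(2n)$ has expectation $O_q(\sqrt L)$, and each block takes a time bounded independently of $L$. Therefore
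$$\kappa_q(\ell)\le\frac{q+1}2\left(\frac qn\sup_{j:\,jn\ge c_q}\mathbb E[D_{I_j}(X,Y)]+4\cdot2^{-\ell}\right).$$
Since $\theta n\ge\ell/(30q)\ge1/2$, Claims 3–5 bound the supremum by
$$\frac{\theta n}4\Big(1+O\big((q/\ell)^{2/3}\big)\Big)+O\!\left(n\frac{\log^2q}{q^3}\right).$$
Substituting $\theta/4=q^{-2}+O(q^{-3})$ completes the proof. ∎

We do not determine the limiting overhead when $\ell/q$ tends to a positive constant, or the exact value of $\kappa_q$ for any fixed $q$.

## Appendix

### Proof of Claim 1

Along a path, $s-t=q(b-a)$. Hence the cost is additive: each jump costs $1/2$, each blocked step costs $1$, and the final point $(s,t)$ costs $|s-t|/(2q)$. Let $F(v)$ be the least remaining cost from $v$, which equals this terminal cost once $v$ has left $I^2$. For every jump $j$, we have $F(v)\le\frac12+F(v+j)$, both inside and outside $I^2$.

Write $\mathbf 1=(1,1)$. We show that $F(v+\mathbf 1)\le F(v)$ by backward induction on $s+t$. Outside $I^2$ equality holds. If a step is optimal at $v$, the inequality is immediate. If a jump $j$ is optimal, then
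$$F(v+\mathbf 1)\le\tfrac12+F(v+j+\mathbf 1)\le\tfrac12+F(v+j)=F(v).$$
So a step is optimal at every unblocked vertex. At a blocked vertex a jump is optimal, because
$$\tfrac12+F(v+(q,0))\le1+F(v+q\mathbf 1)\le1+F(v+\mathbf 1).\qquad∎$$

### Proof of Claim 2

For $1\le m\le q$, the renewal equation gives $u(m)=(1+1/q)^{m-1}/q\le e/q$. For $m>q$, the value $u(m)$ is the average of the preceding $q$ values. This proves the first assertion. It also shows that the convex hulls of the values of $u$ on the periods $(jq,(j+1)q]$ are nested. They all contain $p$, since $u(m)\to p$ by the renewal theorem.

For $1\le i\le q$,
$$u((j+1)q+i)=\frac1q\sum_{k=i}^qu(jq+k)+\frac1q\sum_{i'=1}^{i-1}u((j+1)q+i').$$
Expand the right side as a convex combination of the values $u(jq+k)$, $1\le k\le q$. If $k\ge i$, the coefficient of $u(jq+k)$ is at least $1/q\ge k/q^2$. If $k<i$, each $i'\le k$ contributes at least $1/q^2$, which again gives $k/q^2$. These lower bounds do not depend on $i$, and their sum exceeds $1/2$. So the length of the hull at least halves from each period to the next. ∎

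### Proof of Claim 3

We begin with a deterministic statement.

**Lemma 4.** *Let $W\subseteq I$ be an interval and let $U\subseteq I\setminus W$. Suppose that a set $S$ has at most $M$ points in every interval of length $|W|$. For $A\subseteq W$, put $f(A)=D_I(U\cup A,S)-D_I(U,S)$. Then there is a set $\Gamma$ of at most $3M^2$ ordered pairs of distinct elements of $W$ such that, for every $A\subseteq W$,*
$$\Big|f(A)-\sum_{s\in A}f(\{s\})\Big|\le|\Gamma\cap A^2|.$$

*Proof.* Say that a path is *exposed* in row $s$ if it steps from a vertex $(s,t)$ with $t\in S$. Let $\pi_0$ be a greedy optimal path for $(U,S)$. It makes no jump from a row of $W$, so its steps from these rows lie on one diagonal. Hence the set $J_0$ of rows of $W$ in which it is exposed has size at most $M$.

For $s\in J_0$, let $\pi_s$ be a greedy optimal path for $(U\cup\{s\},S)$. Among the rows of $W$, it jumps only from row $s$, so its steps from the other rows of $W$ lie on at most two diagonals. Hence the set $J_s$ of rows of $W\setminus\{s\}$ in which it is exposed has size at most $2M$. Define
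$$\Gamma=\{(s,s'): s\in J_0,\ s'\in(J_0\cup J_s)\setminus\{s\}\}.$$

Let $k=|A\cap J_0|$. Evaluating the cost of $\pi_0$ shows that both $f(A)$ and $\sum_{s\in A}f(\{s\})$ lie between $0$ and $k$. This settles the case $k=0$. It also settles $k\ge2$, where $|\Gamma\cap A^2|\ge k(k-1)\ge k$.

Suppose that $A\cap J_0=\{s\}$. If $A$ meets $J_s$, then $|\Gamma\cap A^2|\ge1=k$. Otherwise $\pi_s$ has the same cost for $U\cup A$ as for $U\cup\{s\}$. Then $f(A)=f(\{s\})$, and the other terms of the sum vanish. ∎

We now compare $D_I(X,S)$ with $D_I(X',S)$, where $S$ is any sparse set independent of $(X,X')$. Put $w=(K+2)q$ and $M=15(K+2)$. Obtain $S^\circ$ from $S$ by deleting each $t$ for which $|S\cap(t-w,t]|>M$. Then $S^\circ$ has at most $M$ points in every interval of length $w$, as one sees by considering its last point in that interval. By (2), the deletion changes each of the two expected costs by at most $n2^{-M}\le nq^{-30}$.

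Define the hybrid sets
$$X^{(r)}=\big(X\cap(0,rq]\big)\cup\big(X'\cap(rq,\infty)\big).$$
On $I$, they pass from $X'$ to $X$ as $r$ runs from $c/q$ to $(c+n)/q$.

Fix $r$ with $c/q\le r<(c+n)/q$ and $r\ge K+1$. Let $\sigma$ be the first point of $X$ above $(r-K-1)q$, so that $\sigma\le(r-K)q$. Let $W=(\sigma,(r+1)q]\cap I$, which has length at most $w$. Condition on $S$, on $X$ up to $\sigma$, and on $X'$ beyond $(r+1)q$. The sets $X^{(r)}$ and $X^{(r+1)}$ then agree with one fixed set $U$ on $I\setminus W$. Apply Lemma 4 to $U$ and $S^\circ$.

The process $X$ starts afresh at $\sigma$, so both hybrids are conditionally sparse on $W$. The error term of Lemma 4 thus has expectation at most $3M^2(e/q)^2$ for each of them. Their probabilities of containing a given $s\in W$ differ only if $rq<s\le(r+1)q$. In that case $s-\sigma>Kq$, and the difference is $|u(s-\sigma)-p|\le2^{-K}e/q$. Since $0\le f(\{s\})\le1$,
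$$\big|\mathbb E[D_I(X^{(r+1)},S^\circ)]-\mathbb E[D_I(X^{(r)},S^\circ)]\big|\le e2^{-K}+\frac{6e^2M^2}{q^2}=O\!\left(\frac{\log^2q}{q^2}\right).$$

There are at most $n/q$ such values of $r$. If $c=0$, the replacements with $r\le K$ involve at most $c_q$ rows and change the cost by at most $c_q$. Apply this comparison first with $S=Y$. Then apply it with the two coordinates exchanged and $S=X'$. This proves the claim. ∎

### Proof of Claim 4

Fix a total order on the ordered pairs of paths. Among the pairs of optimal paths for $B$ that share the fewest moves, call the first the *canonical pair* of $B$. Its two paths may coincide.

**Lemma 5.** *Let $(\pi,\pi')$ be the canonical pair of $B$.*

1. *Every move shared by $\pi$ and $\pi'$ belongs to all optimal paths.*
2. *If $B\subseteq B'$ and neither path steps from a vertex of $B'\setminus B$, then $(\pi,\pi')$ is the canonical pair of $B'$.*

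*Proof.* Join all final points to a common sink, and consider the union of the optimal paths. It is acyclic. Since the cost is additive, as shown in the proof of Claim 1, all its source-to-sink paths are optimal. Give capacity $2$ to the edges that lie on all optimal paths, and capacity $1$ to the others. An edge that forms a cut by itself lies on all these paths, so every cut has capacity at least $2$. An integral flow of value $2$ therefore gives two optimal paths that share only the moves common to all optimal paths. Every pair shares those moves, which proves part 1.

In part 2, no cost decreases and the costs of $\pi,\pi'$ are unchanged. So the optimal paths for $B'$ form a subfamily of those for $B$, and this subfamily contains $\pi$ and $\pi'$. ∎

We also use the following observation, which holds for columns as well as rows. Suppose that a row has no blocked vertices, and that we then block some of them. If some optimal path takes no step from this row, $D$ is unchanged. Otherwise, call the vertices of the row from which optimal paths step its *critical set*. Since costs are integers, $D$ rises by $1$ if the whole critical set is blocked, and is unchanged if not.

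*Step 1: interpolation.* Give the vertices marks $\zeta_v\in\{0,1\}$, independently across rows and independently of $Y'$. With probability $\lambda$ a row is *constant*, meaning that its vertices share one Bernoulli$(p)$ mark. Otherwise its marks are i.i.d. Bernoulli$(p)$. Let
$$B=\{(s,t)\in V_I:\zeta_{(s,t)}=1,\ t\in Y'\},\qquad g(\lambda)=\mathbb E[D(B)].$$
Then $g(1)=\mathbb E[D_I(X',Y')]$, and
$$g'(\lambda)=\sum_{s\in I}\Big(\mathbb E[D(B)\mid\text{row }s\text{ is constant}]-\mathbb E[D(B)\mid\text{row }s\text{ is i.i.d.}]\Big).$$

Write $B^s$ for $B$ with row $s$ cleared, and $B_t$ for $B$ with column $t$ cleared. For a blocked set $B'$, let $\mathcal E_s(B')$ be the event that its canonical paths step from row $s$ in two distinct columns, both in $Y'$.

Condition on $Y'$ and on the marks outside row $s$. The $s$-th difference vanishes unless row $s$ has a critical set for $B^s$ whose columns all lie in $Y'$. If this set has size $k$, the difference is $p-p^k$. This is zero for $k=1$. For $k\ge2$, part 1 of Lemma 5 shows that $\mathcal E_s(B^s)$ holds.

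Given $\mathcal E_s(B^s)$, the two vertices involved both have mark $0$ with probability at least $(1-p)^2$. In that case $\mathcal E_s(B)$ holds, by part 2 of Lemma 5. Hence
$$0\le g'(\lambda)\le p\sum_s\Pr(\mathcal E_s(B^s))\le\frac p{(1-p)^2}\sum_s\Pr(\mathcal E_s(B)).\tag{4}$$

*Step 2: counting the rows in (4).* For a blocked set $B'$ with canonical pair $(\pi,\pi')$, define two indicators.

- $Q_t(B')=1$ if $\pi$ steps from some $(s,t)$ and $\pi'$ steps from a vertex $(s,t')$ of the same row, with $t'\in Y'\setminus\{t\}$.
- $R_t(B')=1$ if $\pi$ or $\pi'$ steps from a vertex of column $t$ that has mark $1$.

The number of rows $s$ for which $\mathcal E_s(B)$ holds equals $\sum_t\mathbf 1\{t\in Y'\}Q_t(B)$. If $R_t(B_t)=0$, then $B$ and $B_t$ have the same canonical pair. Thus
$$Q_t(B)\le Q_t(B_t)+R_t(B_t).$$
The right side is independent of the event $\{t\in Y'\}$, and $B_t=B$ when $t\notin Y'$. Therefore
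$$\mathbb E\big[\mathbf 1\{t\in Y'\}Q_t(B)\big]\le p\,\mathbb E\big[Q_t(B_t)+R_t(B_t)\big]\le\frac p{1-p}\,\mathbb E\big[Q_t(B)+R_t(B)\big].\tag{5}$$

The map $t\mapsto t'$ in the definition of $Q_t(B)$ is injective. So $\sum_tQ_t(B)\le|Y'\cap I|$, which has mean $pn$.

Next, suppose that a canonical path of $B$ steps from a vertex of row $s$ with mark $1$. Then so does a canonical path of $B^s$, since otherwise the two canonical pairs would coincide. The pair of $B^s$ is independent of the marks in row $s$, so this has probability at most $2p$. Each such row contributes at most $2$ to $\sum_tR_t(B)$, whose mean is therefore at most $4pn$.

Summing (5) over $t$, substituting in (4), and using $p\le2/3$, we obtain
$$0\le g(1)-g(0)\le\frac{5p^3n}{(1-p)^3}\le135\,p^3n.$$

*Step 3: the columns.* At $\lambda=0$ the columns of $B$ are independent. Replace them one at a time by columns of the independent model. A critical set of size $k\ge1$ is entirely blocked with probability $p^{k+1}$ before the replacement, and with probability $p^{2k}$ after it. Since $0\le p^{k+1}-p^{2k}\le p^3$, we get
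$$0\le g(0)-\mathbb E[D_n^{\mathrm{ind}}]\le p^3n.$$
Adding the last two displays proves the claim. ∎
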